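# A polynomial-time recurrent perceptron: linear programming by line searches along past displacements

Claude

*Autonomous unpublished manuscript*

---

This paper shows that line searches on a single log barrier are enough to solve linear programming in polynomial time, even if every search direction is a coordinate axis or the difference of two earlier iterates. The schedule of searches can be fixed in advance from the number of constraints alone.

The result holds for every standard self-concordant function which has a minimizer. On this class, we also prove a polynomial bound for Powell's 1964 direction set method with exact line searches, provided that its exchange test is tightened by a fixed factor $\theta\in(1,2]$. The exponents are large, and the case $\theta=1$ is not covered.

**Keywords:** Linear programming, perceptron, Powell's method, self-concordance, hybridization

---

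## 1 Introduction

The simplest algorithms for $Ax>\mathbf 0$ correct one constraint at a time. These are the relaxation method (Agmon, 1954; Motzkin and Schoenberg, 1954) and the perceptron (Rosenblatt, 1958). Their number of steps is polynomial in $1/\rho$, where $\rho$ is the margin, and can be exponential in the input size. The known polynomial versions repeatedly apply a linear transformation to the instance (Dunagan and Vempala, 2008; Chubanov, 2015; Peña and Soheili, 2016; Hoberg and Rothvoss, 2017).

Chan-Hon-Tong (2020) asks how elementary methods can be merged with polynomial ones. That paper describes a *recurrent perceptron*: when a set of most violated constraints reappears, it extrapolates along the displacement made since the previous visit. The author regards this method as exponential, and obtains a polynomial bound by falling back on Newton steps for

$$F(v)=\|A^Tv\|^2-\sum_i\log v_i .$$

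This suggests a question. Is the Newton step necessary, or can extrapolation along past displacements give a polynomial algorithm by itself?

We prove that extrapolation suffices, when the line searches are performed on $F$ and past displacements are kept as search directions. We give two algorithms.

The first has no test and no parameter. It follows a fixed sequence of instructions "minimize along axis $i$" and "minimize along iterate $j$ minus iterate $k$". It solves every feasible instance with $M$ constraints in a number of line searches polynomial in $M$ and $\log(1/\rho)$. It also accepts help from any other algorithm between its epochs.

The second stores only $M$ directions and exchanges one at a time, as the simplex method does with a basis. It is the method of Powell (1964), a standard derivative-free routine, with one constant changed. To our knowledge, no polynomial bound was known for this method, with or without the change.

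The contribution concerns how little is needed to be polynomial. Interior point methods are much faster, and strongly polynomial algorithms have recently been announced (see Li et al., 2026). Section 2 states and proves the results. Section 3 compares them with earlier work.

### Notation

$A_i$ is row $i$ of $A$, $\mathbf b_1,\dots,\mathbf b_n$ is the natural basis of $\mathbb R^n$, and $\|\cdot\|$ is the Euclidean or operator norm. For a positive definite matrix $W$, let $\|z\|_W^2=z^TWz$.

For a function $f$ with positive definite Hessian, let

$$\|h\|_v^2=h^T\nabla^2f(v)h,\qquad \lambda(v)^2=\nabla f(v)^T\nabla^2f(v)^{-1}\nabla f(v).$$

The *length* of a path $z(t)$ always means $\int\|\dot z\|_{z}\,dt$. The minimizer of $f$ on the line $y+\mathbb Rd$ is written $\mathrm{LS}(y,d)$, with $\mathrm{LS}(y,\mathbf 0)=y$.

## 2 Recurrent line search algorithms

### 2.1 Homogeneous feasibility and self-concordance

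An instance is a matrix $A\in\mathbb Z^{M\times N}$ with $M\ge2$ and no zero row. The task is to find $x$ with $Ax>\mathbf 0$. Linear programming reduces to this task in polynomial time (Schrijver, 1986; Chan-Hon-Tong, 2020, Appendix A). For a feasible instance, put

$$\rho=\max_{\|x\|=1}\min_i\frac{A_ix}{\|A_i\|},\qquad L=\log\frac{6M}{\rho}.$$

We look for $x=A^Tv$ by minimizing $F$ over $v>\mathbf 0$. This link between $F$ and linear programming goes back to Khachiyan and Kalantari (1992). A line search along $\mathbf b_i$ adds a multiple of $A_i^T$ to $x$, and the multiple is positive if constraint $i$ is violated. It is thus a smoothed perceptron step.

In the whole paper, $f$ is a **standard self-concordant function with a minimizer**, and $f^*$ is its minimum. So $f$ is $C^3$ on an open convex set $\Omega\subseteq\mathbb R^n$, has a positive definite Hessian, tends to $+\infty$ at the boundary, and satisfies $|D^3f(v)[h,h,h]|\le2\|h\|_v^3$. We set $f=+\infty$ outside $\Omega$.

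We use four classical facts (Nesterov and Nemirovskii, 1994; Nesterov, 2018, Chapter 5). Here $v\in\Omega$ and $r=\|y-v\|_v$.

- **(S1)** If $r<1$, then $y\in\Omega$ and $(1-r)\|h\|_v\le\|h\|_y\le\|h\|_v/(1-r)$.
- **(S2)** Along a path of length $\ell$, the local norm of a fixed vector changes by a factor at most $e^\ell$. This is (S1) integrated along the path.
- **(S3)** $f(y)\ge f(v)+\nabla f(v)^T(y-v)+\frac{r^2}{2(1+r)}$.
- **(S4)** If $\lambda(v)\le\frac12$, then $f(v)-f^*\le\lambda(v)^2$.

The sublevel sets are compact, so $\mathrm{LS}$ is well defined.

### 2.2 Sweeps and defect

A **sweep** from $v$ along a list $(d_1,\dots,d_m)$ computes $y_0=v$ and $y_i=\mathrm{LS}(y_{i-1},d_i)$. Its steps are $s_i=y_i-y_{i-1}$, its decreases are $\delta_i=f(y_{i-1})-f(y_i)$, and its **displacement** is $w=y_m-y_0$.

The **defect** of a basis $D=(d_1,\dots,d_n)$ at $v$ is

$$P(v,D)=\sum_i\log\|d_i\|_v-\log|\det D|-\tfrac12\log\det\nabla^2f(v).$$

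Equivalently, $P=-\frac12\log\det C$, where $C$ is the Gram matrix of the normalized directions in the local inner product. Hadamard's inequality gives $P\ge0$. By (S2),

$$P(\cdot,D)\text{ changes by at most }2n\ell\text{ along a path of length }\ell. \tag{1}$$

We write $P(v)$ for the defect of the natural basis. If $\nabla^2f(v)$ has condition number $\kappa$, then $P(v)\le\frac n2\log\kappa$. The algorithms never compute the defect.

### 2.3 Main statement

**Algorithm 1 (recurrent perceptron).** For $K=n,2n,4n,\dots$, run $K^5$ epochs of size $K$. An *epoch* of size $K$ resets the list to $\mathcal L=(\mathbf b_1,\dots,\mathbf b_n,\mathbf b_n,\dots,\mathbf b_1)$ and repeats the following *round* $K$ times.

1. Sweep from $v$ along $\mathcal L$, with displacement $w$.
2. Set $v\leftarrow\mathrm{LS}(v+w,w)$ and $\mathcal L\leftarrow(w,\mathcal L,w)$.

**Algorithm 2 (Powell's method with factor $\theta$).** Start with $D=(\mathbf b_1,\dots,\mathbf b_n)$ and repeat the following *iteration*.

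1. Sweep from $v$ along $D$. Let $j$ maximize $\delta_j$, and let $q=f(y_0)-2f(y_n)+f(y_n+w)$.
2. If $\theta q<2\delta_j$, *pivot*: remove $d_j$ from $D$, append $w$, and set $v\leftarrow\mathrm{LS}(y_n,w)$. Otherwise set $v\leftarrow y_n$.

Powell's own method is the case $\theta=1$ (see Section 3.2). Below, $v_0$ is the starting point, $\Delta=f(v_0)-f^*$ and $0<\varepsilon\le\frac12$. Line searches are exact, except in the last claim of Theorem 3.

**Theorem 1.** *Let $f$ be standard self-concordant with a minimizer, and let $\bar P=\max\{P(v):f(v)\le f(v_0)\}$. Algorithm 1 reaches $f(v)-f^*\le\varepsilon$ within*

$$O\big((n+\Delta+\bar P+\log(1/\varepsilon))^7\big)$$

*line searches. The bound still holds if, between epochs, $v$ is replaced by arbitrary points which do not increase $f$. Moreover, $\bar P\le P(v_0)+4n(\Delta+\sqrt{2\Delta})$.*

**Theorem 2.** *Let $f$ be standard self-concordant with a minimizer, let $n\ge2$, and fix $\theta\in(1,2]$. Algorithm 2 reaches $f(v)-f^*\le\varepsilon$ within*

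$$O\big(n^7\Delta\log^2n+n^3P(v_0)\log n+n^3\log(n/\varepsilon)\big)$$

*iterations. The implied constant depends only on $\theta$.*

**Theorem 3.** *Let $Ax>\mathbf 0$ be feasible. Take $f=F$ and any $v_0$ with $\frac1{2M}\le (v_0)_i\|A_i\|\le\frac1M$ for all $i$. Algorithm 1 reaches $AA^Tv>\mathbf 0$ within $O(M^7L^7)$ line searches. For fixed $\theta\in(1,2]$, Algorithm 2 does so within $O(M^9L\log^2M)$ line searches. Both have finite precision implementations which run in time polynomial in the binary size of $A$.*

### 2.4 Proof

If $f$ decreases slowly, its Hessian is nearly constant on the region visited. However, the relative error is only inverse polynomial, while the condition number can be exponential. Finite termination on quadratics therefore cannot simply be invoked. We use determinant estimates which tolerate errors of this size.

#### 2.4.1 A small decrease implies an almost quadratic function

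**Lemma 1.** *If $f$ is non-increasing along a segment of length $\ell$ and decreases by $\delta$, then $\delta\ge\ell^2/(2+\ell)$. Consequently, $m$ successive line searches with total decrease $a$ form a path of length at most $\sqrt{2ma}+a$.*

*Proof.* Let $\varphi$ be the restriction of $f$ to the segment, oriented so that $\varphi'\ge0$, and let $\tau$ be arc length. The slope $p=d\varphi/d\tau=\varphi'/\sqrt{\varphi''}$ satisfies

$$\frac{dp}{d\tau}=1-p\,\frac{\varphi'''}{2(\varphi'')^{3/2}}\ge1-p .$$

Hence $p\ge1-e^{-\tau}$, and $\delta\ge\ell-1+e^{-\ell}\ge\ell^2/(2+\ell)$. This gives $\ell\le\sqrt{2\delta}+\delta$. Sum over the segments and apply Cauchy–Schwarz. ∎

**Lemma 2.** *Let $0<\xi\le\frac1{10}$. Suppose that at most $m$ successive line searches from $v$ decrease $f$ by at most $\xi^2/(100m)$ in total. Take coordinates in which $\nabla^2f(v)=I$. Then the iterates lie within $\xi/6$ of $v$, and $\|\nabla^2f-I\|\le\xi$ on the ball of radius $\xi/3$ around $v$.*

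*Proof.* The path has length $\ell\le0.15\,\xi$ by Lemma 1. By (S2), its points lie within $e^\ell-1\le\xi/6$ of $v$. The Hessian bound follows from (S1). ∎

In this situation, for $y,y'$ in the ball and for each line search with step $s$ and decrease $\delta$,

$$\|\nabla f(y')-\nabla f(y)-(y'-y)\|\le\xi\|y'-y\|,\qquad (1-\xi)\|s\|^2\le2\delta . \tag{2}$$

#### 2.4.2 An epoch either decreases $f$ or almost minimizes it

**Lemma 3.** *If an epoch of size $K\ge n$ goes from $v$ to $v'$, and $f(v)-f(v')\le10^{-9}K^{-4}$, then $\lambda(v')\le2^{-K}e^{4P(v)}$.*

*Proof.* The epoch has at most $4K^2$ line searches, so Lemma 2 applies with $\xi=1/(1000K)$. We use its coordinates during the whole epoch. If some sweep has $w=\mathbf 0$, none of its searches moves, so the gradient vanishes and we are done. Assume that this does not happen.

**The linear model.** Let $u_1,\dots,u_m$ be the current list, normalized to unit length. Note that $m\le4K$. Put

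$$\Pi_i=I-u_iu_i^T,\qquad S=\Pi_m\cdots\Pi_1,\qquad W=I-S .$$

The list is a palindrome of even length, so $S=R^TR$ with $R=\Pi_{m/2}\cdots\Pi_1$. Hence $0\preceq S,W\preceq I$. Write $W_k$ for the matrix $W$ after $k$ rounds.

For the initial list, let $U=(u_1,\dots,u_n)$, and let $\Lambda$ be the strictly lower triangular part of $U^TU$. Applying $\Pi_1,\dots,\Pi_n$ to a vector $z$ subtracts $c_1u_1,\dots,c_nu_n$, where $(I+\Lambda)c=U^Tz$. By Pythagoras, $z^TW_0z=\|z\|^2-\|Rz\|^2=\|c\|^2$. Since $\det(I+\Lambda)=1$,

$$\det W_0=(\det U)^2=e^{-2P(v)}. \tag{3}$$

Consider a round with $W\succ0$. Put $\hat w=w/\|w\|$ and $\Pi=I-\hat w\hat w^T$. The next matrix is $W'=I-\Pi S\Pi=\hat w\hat w^T+\Pi W\Pi$. Its determinant is that of the compression of $W$ to $w^\perp$. By the cofactor formula,

$$\det W'=\alpha\det W,\qquad\alpha=\hat w^TW^{-1}\hat w\ge1. \tag{4}$$

So all the $W_k$ are positive definite.

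**The sweep follows the model.** Let $g$ be the gradient at the start of the round. Put $\gamma=\|g\|_W$ and $h=-W^{-1}w$. We claim that

$$\|h-g\|_W\le0.01\,\gamma . \tag{5}$$

By (2), the gradients $g_i=\nabla f(y_i)$ satisfy $g_i=g_{i-1}+s_i+p_i$ with $\|p_i\|\le\xi\|s_i\|$. Since $g_i\perp u_i$, we get $g_i=\Pi_i(g_{i-1}+p_i)$. With $R_i=\Pi_m\cdots\Pi_i$, this yields $g_m=Sg+\sum_iR_ip_i$. Also $w=g_m-g-\sum_ip_i$. Therefore

$$W(h-g)=\sum_i(I-R_i)p_i . \tag{6}$$

As the list is a palindrome, $R_i^T=\Pi_{m+1-i}\cdots\Pi_1$. So, for any $z$, the vector $z-R_i^Tz$ is a sum of at most $m$ projection increments. Their squared norms add up to at most $\|z\|^2-\|Sz\|^2\le2\|z\|_W^2$. Hence $\|z-R_i^Tz\|\le\sqrt{2m}\,\|z\|_W$.

Take the scalar product of (6) with $z=h-g$, and put $\tau^2=\sum_i\|s_i\|^2$. We obtain

$$\|h-g\|_W\le\sqrt{2m}\sum_i\|p_i\|\le\sqrt2\,m\xi\tau\le0.006\,\tau .$$

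By (2) and convexity,

$$0.49\,\tau^2\le f(y_0)-f(y_m)\le-g^Tw=g^TWh\le\gamma^2+0.006\,\gamma\tau .$$

So $\tau\le1.5\,\gamma$, which proves (5).

**Either $\gamma$ shrinks or the determinant grows.** The total movement $s$ of the round is parallel to $w$. The final gradient is $g'=g+s+p$ with $\|p\|\le\xi\|s\|$, and it is orthogonal to $w$. Thus

$$g'=\Pi h+\Pi(g-h)+\Pi p,\qquad\gamma':=\|g'\|_{W'}=\|g'\|_W .$$

We bound the three terms. Since $\|h\|_W^2=\alpha\|w\|^2$, we have $\Pi h=h+\alpha w$, and

$$\|\Pi h\|_W^2=\alpha\|w\|^2-2\alpha\|w\|^2+\alpha^2w^TWw\le(\alpha-1)\|h\|_W^2 .$$

For any $z$, Cauchy–Schwarz gives $|\hat w^Tz|\le\sqrt\alpha\,\|z\|_W$, and hence $\|\Pi z\|_W\le2\sqrt\alpha\,\|z\|_W$. We apply this to $z=g-h$. Finally, $\hat w^Tg'=0$ gives $(1-\xi)\|s\|\le|\hat w^Tg|\le\sqrt\alpha\,\gamma$, so $\|\Pi p\|_W\le\|p\|\le0.002\sqrt\alpha\,\gamma$.

Together with (5), these bounds give

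$$\gamma'\le\big(1.01\sqrt{\alpha-1}+0.022\sqrt\alpha\big)\gamma\le\tfrac12\alpha^2\gamma . \tag{7}$$

The last inequality uses $1.01\sqrt t\le0.4+0.64\,t$ with $t=\alpha-1$.

**End of the epoch.** Let $\gamma_k$ be the value of $\gamma$ after $k$ rounds. By (5) and $\|w\|\le\|h\|_W$, the first sweep decreases $f$ by at least $-g^Tw-\frac{1+\xi}2\|w\|^2\ge0.4\,\gamma_0^2$. So $\gamma_0\le\frac12$.

The eigenvalues of $W_K$ lie in $(0,1]$, so each is at least $\det W_K$. By (3), (4) and (7),

$$\|\nabla f(v')\|\le\frac{\gamma_K}{\sqrt{\det W_K}}\le2^{-K}\frac{(\det W_K)^{3/2}}{(\det W_0)^2}\,\gamma_0\le\tfrac12\,2^{-K}e^{4P(v)} .$$

Since $\lambda(v')\le\|\nabla f(v')\|/\sqrt{1-\xi}$, the lemma follows. ∎

**Proof of Theorem 1.** Take the first size $K$ in the schedule with $K\ge10^9\Delta$ and $K\ge6\bar P+\log_2(1/\varepsilon)$. The value of $f$ never increases. So one of the $K^5$ epochs of this size decreases $f$ by at most $\Delta K^{-5}\le10^{-9}K^{-4}$. By Lemma 3, it ends with $\lambda\le\varepsilon$, and (S4) gives $f-f^*\le\varepsilon$. The number of line searches so far is $O(K^7)$. Replacements between epochs do not affect this argument.

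For the last claim, join $v_0$ to any $v$ in the sublevel set by two segments through the minimizer. Each has length at most $\Delta+\sqrt{2\Delta}$ by Lemma 1. Apply (1). ∎

#### 2.4.3 A pivot decreases the defect

We turn to Theorem 2, and consider only iterations which start at a non-optimal point. Put $\delta=\max_i\delta_i>0$. The proof uses only the following weaker form of the test, which will be needed in Appendix A.

> **(R)** A pivot on $j$ occurs only if $\theta q\le2\delta_j$ and $\delta\le2\delta_j$. No pivot occurs only if $\delta\le4q$.

At a pivot $s_j\ne\mathbf 0$, so $D$ remains a basis. Define

$$\sigma(v,D)=\max_i\frac{|d_i^T\nabla f(v)|}{\|d_i\|_v},\qquad Z(v,D)=-\log\min(\sigma,1)\ge0 .$$

The Gram matrix $C$ has trace $n$, so its $n-1$ largest eigenvalues have product at most $e$. Its smallest eigenvalue is thus at least $e^{-2P-1}$, which gives $\lambda\le\sqrt{en}\,\sigma e^P$. With (S4),

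$$f(v)-f^*>\varepsilon\quad\Longrightarrow\quad Z(v,D)\le P(v,D)+\log(2n/\varepsilon). \tag{8}$$

**Lemma 4.** *A sequence of at most $n$ line searches along members of $D$ decreases $Z(\cdot,D)$ by at most $\log(70n)$.*

*Proof.* Let $v$ be the starting point and $\sigma=\sigma(v,D)$. The claim is trivial if $\sigma>1/(10n)$, so assume otherwise.

Let $\ell$ be the length of the path, and cut the path at length $\ell'=\min(\ell,1)$. On this initial part, $f$ decreases by at least $\ell'^2/(3n)$ by Lemma 1. It decreases by at most $e\sigma\ell'$ by convexity and (S2). So $\ell'\le9n\sigma<1$, and therefore $\ell=\ell'$.

Along the path, $d_i^T\nabla f$ changes by at most $e\ell\|d_i\|_v$, and the local norm of $d_i$ changes by a factor at most $e$. The final value of $\sigma$ is thus at most $e(\sigma+9en\sigma)\le70n\sigma$. ∎

Let $v_k,P_k,\sigma_k,Z_k$ refer to the start of iteration $k$, and put

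$$a_k=f(v_k)-f(v_{k+1}),\qquad\ell_k=\sqrt{3na_k}+a_k .$$

Since $2(n+1)\le3n$, Lemma 1 shows that $\ell_k$ bounds the length of iteration $k$.

**Lemma 5.** *If iteration $k$ pivots, there is a number $\Gamma_k\ge\frac12\log\theta$ such that*

$$P_{k+1}\le P_k+3n\ell_k-\Gamma_k,\qquad Z_{k+1}\ge Z_k-\Gamma_k-3\log(70n).$$

*Proof.* In this proof, all norms are local norms at $y_n$. Taylor's formula at the line minimizer $y_i$ and (S2) give

$$e^{-\ell_k}\sqrt{2\delta_i}\le\|s_i\|\le e^{\ell_k}\sqrt{2\delta_i}. \tag{9}$$

Apply (S3) at $y_n$ to the two points $y_n\pm w$ and add. With $b=2\delta_j/\theta$, rule (R) gives $\|w\|^2/(1+\|w\|)\le q\le b$. Hence $\|w\|\le\sqrt b\,(1+\sqrt b)\le\sqrt b\,e^{\ell_k}$. By (9),

$$\Gamma_k:=\log\frac{\|s_j\|}{\|w\|}+2\ell_k\ge\tfrac12\log\theta .$$

Since $w=\sum_is_i$, exchanging $d_j$ for $w$ at $y_n$ lowers the defect by exactly $\log(\|s_j\|/\|w\|)$. The movement raises it by at most $2n\ell_k$ by (1). As $2n+2\le3n$, the first inequality follows.

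By (9) and $\delta_i\le2\delta_j$, the slope along the new direction satisfies

$$\frac{|w^T\nabla f(y_n)|}{\|w\|}\le\sigma(y_n,D)\frac{\sum_i\|s_i\|}{\|w\|}\le\sqrt2\,n\,e^{\Gamma_k}\sigma(y_n,D).$$

So the exchange lowers $Z$ by at most $\Gamma_k+\log(2n)$. Lemma 4 handles the sweep and the final line search. ∎

#### 2.4.4 Without a pivot, the displacement shrinks

Put $\beta=10^{-6}(\log\theta)^2$. Call iteration $k$ *long* if $a_k>\beta n^{-3}$, and *quiet* if it is not long and does not pivot. For a quiet iteration, define

$$r_k=\|w\|_{v_k},\qquad\nu_k=\sum_i\|s_i\|_{v_k},\qquad\mu_k=\frac{r_k^2}{n\nu_k^2}\le1 .$$

**Lemma 6.** *A quiet iteration satisfies $r_k\le\frac1{60}$ and*

$$\mu_k\ge\frac1{16n^3},\qquad r_k\le2n\sqrt{\mu_ka_k},\qquad P_{k+1}\le P_k+3nr_k,$$

$$\sigma_k\ge\frac{r_k}{3n},\qquad\sigma_{k+1}\le5nr_k .$$

*If iteration $k+1$ is also quiet, then*

$$\log r_{k+1}\le\log r_k-\frac{\mu_k}{16}+2r_k+400n^2(a_k+a_{k+1}). \tag{10}$$

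*Proof.* Use coordinates with $\nabla^2f(v_k)=I$. Lemma 2 applies to the sweep with $\xi=\frac1{10}$. So $r_k\le\frac1{60}$, and $y_n+w$ lies in the ball of that lemma, whence $q\le1.1\,r_k^2$.

Rule (R) and (2) now give $\|s_i\|\le4r_k$. Thus $\nu_k\le4nr_k$, which is the bound on $\mu_k$. By (2) and convexity,

$$\frac{\nu_k^2}{3n}\le a_k\le\sigma_k\nu_k .$$

This gives $r_k^2=n\mu_k\nu_k^2\le3n^2\mu_ka_k$ and $r_k\le\nu_k\le3n\sigma_k$.

The bound on $P_{k+1}$ is (1) on the segment $[y_0,y_n]$. Next, let $u_i=d_i/\|d_i\|$. As $u_i^T\nabla f(y_i)=0$, we have $|u_i^T\nabla f(y_n)|\le1.1\,\nu_k$. So $\sigma_{k+1}\le1.1\,\nu_k/\sqrt{0.9}\le5nr_k$.

For (10), apply Lemma 2 to the two sweeps together, with

$$\xi=10\sqrt{2n(a_k+a_{k+1})}\le\frac1{16n}.$$

Let $y_i'$ and $w'$ refer to the second sweep, and put $z_i=y_i'-y_i$. Then $z_0=w$, $z_n=w'$, and $z_i=z_{i-1}+c_iu_i$ for some scalars $c_i$.

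The gradients at $y_i$ and $y_i'$ are both orthogonal to $u_i$, so (2) gives $|u_i^Tz_i|\le\xi\|z_i\|$. Hence

$$\|z_{i-1}\|^2\ge(1-2\xi^2)\|z_i\|^2+\tfrac12c_i^2 .$$

It follows first that $\|z_i\|^2\le2r_k^2$ for all $i$. Summing then gives

$$\|w'\|^2\le(1+4n\xi^2)r_k^2-\tfrac12\sum_ic_i^2 . \tag{11}$$

It remains to bound the $c_i$ from below. Since $\|z_i-w\|\le\|c\|_1$, we have $|u_i^Tw|\le2\xi r_k+\|c\|_1$. Therefore

$$r_k^2=\sum_is_i^Tw\le\nu_k(2\xi r_k+\|c\|_1)\le\tfrac12r_k^2+\nu_k\|c\|_1 .$$

So $\sum_ic_i^2\ge\|c\|_1^2/n\ge\mu_kr_k^2/4$. Then (11) gives $\log\|w'\|\le\log r_k-\mu_k/16+2n\xi^2$. Finally, (S1) gives $r_{k+1}\le\|w'\|/(1-r_k)\le e^{2r_k}\|w'\|$. ∎

#### 2.4.5 The number of iterations is polynomial

**Proof of Theorem 2.** Suppose that $f(v_T)-f^*>\varepsilon$. All sums range over $k<T$. Put

$$Y=\sum_{\text{quiet}}\mu_k,\qquad G=\sum_{\text{pivots}}\Gamma_k .$$

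Since $\sum a_k\le\Delta$, Lemma 6 and Cauchy–Schwarz give $\sum_{\text{quiet}}r_k\le2n\sqrt{\Delta Y}$.

**Balance of the defect.** There are $O(n^3\Delta)$ long iterations, and each has $n\ell_k=O(n^3a_k)$. A pivot which is not long has $3n\ell_k\le6\sqrt\beta\le\Gamma_k/2$. Summing (1), Lemma 5 and Lemma 6 gives

$$P_T+\tfrac12G\le Q,\qquad Q:=P_0+6n^2\sqrt{\Delta Y}+c_\theta n^3\Delta, \tag{12}$$

where $c_\theta\ge1$ depends only on $\theta$. Each pivot contributes at least $\frac12\log\theta$ to $G$. So $O(Q)$ iterations are not quiet, and the quiet ones form $O(Q+1)$ runs of consecutive iterations.

**Balance of $Z$.** Consider such a run, from iteration $k$ to iteration $k'$. By Lemma 6,

$$Z_{k'+1}-Z_k\ge\log\frac{r_k}{r_{k'}}-\log(15n^2)\ge\sum_{i=k}^{k'}\Big(\frac{\mu_i}{16}-2r_i-800n^2a_i\Big)-O(\log n).$$

Here the term $\mu_{k'}\le1$ is absorbed in $O(\log n)$. Lemmas 4 and 5 cover all other iterations. As $Z_0\ge0$, the total is

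$$Z_T\ge\frac Y{16}-O\big((Q+1)\log n\big).$$

On the other hand, (8) and (12) give $Z_T\le Q+\log(2n/\varepsilon)$. Hence

$$Y=O\big(n^2\sqrt{\Delta Y}\log n+(P_0+n^3\Delta)\log n+\log(n/\varepsilon)\big).$$

Solving this quadratic inequality in $\sqrt Y$ and substituting in $Q$ yields

$$Y+Q=O\big(n^4\Delta\log^2n+P_0\log n+\log(n/\varepsilon)\big). \tag{13}$$

Each quiet iteration contributes at least $1/(16n^3)$ to $Y$. So $T\le16n^3Y+O(Q)$, which is the claimed bound. ∎

#### 2.4.6 Almost minimizing $F$ solves the instance

**Proof of Theorem 3.** The bounds on $\Delta$ and $\varepsilon$ below follow the approach of Chan-Hon-Tong (2020).

Both algorithms commute with positive diagonal changes of variables, so we may analyze the case $\|A_i\|=1$. For $v>\mathbf 0$, the definition of $\rho$ gives $\|A^Tv\|\ge\rho\,\mathbf 1^Tv\ge\rho\|v\|$. Since $t^2-\log t\ge t^2/2$,

$$F(v)\ge M\log\rho+\sum_i\big((\rho v_i)^2-\log(\rho v_i)\big)\ge M\log\rho+\tfrac12\rho^2\|v\|^2 . \tag{14}$$

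So $F$ has a minimizer. It is standard self-concordant, as the sum of a convex quadratic and the log barrier.

We have $F(v_0)\le1+M\log(2M)$. By (14), $\Delta\le ML$, and $v_i^2\le V:=2ML/\rho^2$ on the sublevel set of $v_0$.

The Hessian $2AA^T+\mathrm{diag}(v_i^{-2})$ has diagonal entries $2+v_i^{-2}$ and determinant at least $\prod_iv_i^{-2}$. So $P(v)\le\frac12\sum_i\log(1+2v_i^2)$. This gives $P(v_0)\le1$ and $\bar P=O(ML)$.

Suppose that $v$ is in the sublevel set and $A_iA^Tv\le0$ for some $i$. With $t=1/(4\sqrt V)$,

$$F(v+t\mathbf b_i)-F(v)\le t^2-\log\Big(1+\frac t{\sqrt V}\Big)\le-\frac1{16V}.$$

Hence $F(v)-F^*<1/(16V)$ implies $AA^Tv>\mathbf 0$. Apply Theorems 1 and 2 with $n=M$ and $\varepsilon=1/(32V)$, for which $\log(1/\varepsilon)=O(L)$. The claim on finite precision is proved in Appendix A. ∎

## 3 Discussion

### 3.1 Are the past displacements really needed?

Coordinate searches alone are exponential, in any order, already with two constraints. Take unit rows with $A_1A_2^T=-c$, where $c=1-2\rho^2$ and $\rho\le\frac12$. Start from $v=(\frac14,\frac12)$, which is not a solution.

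After a search along $\mathbf b_1$, we have $2(v_1-cv_2)=1/v_1$. This implies $v_1^2\le v_2^2+1$. It also implies that the second constraint holds only if

$$v_1v_2>\frac c{2(1-c^2)}\ge\frac1{16\rho^2}.$$

The same is true with the indices exchanged. So $\max_iv_i^2$ grows by at most 1 per search, and $\Omega(\rho^{-2})$ searches are needed. With past displacements, Theorem 3 gives $O(\log(1/\rho))$ searches for Algorithm 2 on the same instances.

Algorithm 1 also retains a form of the hybridization sought by Chan-Hon-Tong (2020). Any number of moves which do not increase $F$ may be inserted between epochs, including greedy moves from vertex-based methods. An epoch plays the role of the Newton step in that paper.

### 3.2 Comparison with classical direction set methods

Let $a=f(y_0)-f(y_n)$ and $\delta=\max_i\delta_i$. In our notation, Powell (1964) pivots when $q<2a$ and $2q(a-\delta)^2<\delta(2a-q)^2$. We have $\delta\le a$ and

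$$\delta(2a-q)^2-2q(a-\delta)^2=(2\delta-q)(2a^2-\delta q).$$

This gives the known simplification of his test to $q<2\delta$, which is Algorithm 2 with $\theta=1$.

Powell designed the test to increase the normalized determinant on a quadratic, so the defect is his measure of progress. What we add is Lemma 6, which gives progress when the test *fails*, and the accounting of the two kinds of progress while the Hessian changes.

Earlier analyses of related methods give finite termination on quadratics or asymptotic convergence (Zangwill, 1967; Brent, 1973; Coope and Price, 2000). Worst-case bounds for cyclic coordinate descent and direct search are polynomial in a condition number or in $1/\varepsilon$ (Beck and Tetruashvili, 2013; Dodangeh and Vicente, 2016). Here the conditioning enters only through its logarithm. For example, a quadratic with condition number $\kappa$ can be scaled so that $\Delta=n^{-7}$. Theorem 2 then gives relative accuracy $\varepsilon$ in $O(n^4\log n\log\kappa+n^3\log(n/\varepsilon))$ iterations.

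Derivative-free methods can also estimate the Hessian by finite differences (Leventhal and Lewis, 2011; Stich et al., 2016). Algorithm 1 has no such probes: it only sees the outcomes of successive line minimizations.

### 3.3 Comparison with rescaling and quasi-Newton methods

The stored displacements act as an implicit preconditioner. The alternative "either converge or improve a determinant" is also the principle of rescaled perceptrons and of the conjugate gradient scheme of Dunagan and Harvey (2007).

On a quadratic, the recursion $S\leftarrow\Pi S\Pi$ is the BFGS update, and the palindromic sweep corresponds to the two-loop recursion of Nocedal (1980). The use of the determinant in (4) and (7) is in the spirit of Rodomanov and Nesterov (2021). Estimate (5) is what transfers this mechanism to actual line searches on a nonquadratic function, with an error independent of the conditioning. For BFGS itself, Jin and Mokhtari (2025) prove global bounds under the more restrictive assumption of strong self-concordance.

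## 4 Conclusion

Smoothed perceptron steps and line searches along past displacements solve linear programming in polynomial time, following a schedule which depends only on the number of constraints. With Powell's exchange test tightened by a fixed factor, a single basis of directions is enough.

Two questions remain open here. The proof of Theorem 2 needs a definite gain at each pivot, so it says nothing about $\theta=1$. We also do not know how far the exponents can be reduced.

## References

- S. Agmon. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6, 1954.
- A. Beck and L. Tetruashvili. On the convergence of block coordinate descent type methods. *SIAM Journal on Optimization*, 23(4), 2013.
- R. P. Brent. *Algorithms for Minimization without Derivatives*. Prentice-Hall, 1973.
- A. Chan-Hon-Tong. A polynomial-time log barrier algorithm for linear programming with simplex-like features. Preprint hal-00722920v28, 2020.
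- S. Chubanov. A polynomial projection algorithm for linear feasibility problems. *Mathematical Programming*, 153(2), 2015.
- I. D. Coope and C. J. Price. A direct search conjugate directions algorithm for unconstrained minimization. *ANZIAM Journal*, 42, 2000.
- M. Dodangeh and L. N. Vicente. Worst case complexity of direct search under convexity. *Mathematical Programming*, 155, 2016.
- J. Dunagan and N. J. A. Harvey. Iteratively constructing preconditioners via the conjugate gradient method. In *STOC*, 2007.
- J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Mathematical Programming*, 114(1), 2008.
- R. Hoberg and T. Rothvoss. An improved deterministic rescaling for linear programming algorithms. In *IPCO*, 2017.
- Q. Jin and A. Mokhtari. Affine-invariant global non-asymptotic convergence analysis of BFGS under self-concordance. arXiv:2507.00361, 2025.
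- L. Khachiyan and B. Kalantari. Diagonal matrix scaling and linear programming. *SIAM Journal on Optimization*, 2(4), 1992.
- D. Leventhal and A. S. Lewis. Randomized Hessian estimation and directional search. *Optimization*, 60(3), 2011.
- Y. Li, J. Tang, and C. Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.
- T. S. Motzkin and I. J. Schoenberg. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 6, 1954.
- Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
- Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
- J. Nocedal. Updating quasi-Newton matrices with limited storage. *Mathematics of Computation*, 35, 1980.
- J. Peña and N. Soheili. A deterministic rescaled perceptron algorithm. *Mathematical Programming*, 155, 2016.
- M. J. D. Powell. An efficient method for finding the minimum of a function of several variables without calculating derivatives. *The Computer Journal*, 7(2), 1964.
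- A. Rodomanov and Y. Nesterov. New results on superlinear convergence of classical quasi-Newton methods. *Journal of Optimization Theory and Applications*, 188, 2021.
- F. Rosenblatt. The perceptron: a probabilistic model for information storage and organization in the brain. *Psychological Review*, 65(6), 1958.
- A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
- S. U. Stich, C. L. Müller, and B. Gärtner. Variable metric random pursuit. *Mathematical Programming*, 156, 2016.
- W. I. Zangwill. Minimizing a function without calculating derivatives. *The Computer Journal*, 10(3), 1967.

## Appendix A: Finite precision implementation

Write $\mathrm{poly}$ for a polynomial in the binary size of $A$ which can be fixed in advance and does not depend on the working precision. Take powers of two for the coordinates of $v_0$. For a feasible instance, Cramer's rule gives $L\le\mathrm{poly}$.

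On the convex set $\mathcal K=\{F\le F(v_0)+1\}$, inequality (14) confines each $v_i$ to $[2^{-\mathrm{poly}},2^{\mathrm{poly}}]$. So, on $\mathcal K$, the Hessian eigenvalues lie in such an interval, and $\|\nabla F\|\le2^{\mathrm{poly}}$.

The implementation tracks a run with exact line searches whose pivot decisions are taken from the computed approximations. We show by induction that this run obeys (R) with $\theta'=(1+\theta)/2$ in place of $\theta$, until it reaches the accuracy $\varepsilon=1/(32V)$. It therefore has polynomially many line searches.

**Displacements are not too small.** Every sweep contains $M$ consecutive searches along a basis of defect at most $\mathrm{poly}$. For Algorithm 1, this is the natural basis. For Algorithm 2, the bound follows from (12) and (13).

By (8), these searches start with $\sigma\ge2^{-\mathrm{poly}}$. Each $d_i^T\nabla F$ vanishes somewhere on their path. As in Lemma 4, the length of this path is therefore at least $\min(1,\sigma/e)$. Lemma 1 gives $\delta\ge2^{-\mathrm{poly}}$. Since $\nabla F$ is bounded, $\|w\|\ge2^{-\mathrm{poly}}$ as well.

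**Line searches are stable.** Write $\mathrm{LS}(y,d)=y+td$, and let $g$ and $H$ be the gradient and the Hessian at this point. Differentiating $d^T\nabla F(y+td)=0$ gives

$$\nabla_yt=-\frac{Hd}{d^THd},\qquad\nabla_dt=-\frac{g+tHd}{d^THd}.$$

Both have norm at most $2^{\mathrm{poly}}$ when $y\in\mathcal K$ and $2^{-\mathrm{poly}}\le\|d\|\le2^{\mathrm{poly}}$. Each line search thus multiplies the existing error by at most $2^{\mathrm{poly}}$.

A line search can be computed and rounded to $b$ bits in time polynomial in $b$ and the input size. It suffices to bisect on the sign of the rational function $t\mapsto d^T\nabla F(y+td)$. As there are polynomially many searches, a polynomial $b$ keeps all errors below any prescribed $2^{-\mathrm{poly}}$.

**The test can be evaluated.** In $q$, replace $F(y_n+w)$ by $\min(F(y_n+w),F(v_0)+1)$. The truncated function is $2^{\mathrm{poly}}$-Lipschitz on $\mathbb R^M$. If the truncation is active, both the truncated and the true $q$ are at least $2\delta$, and no pivot is due.

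Since $\delta\ge2^{-\mathrm{poly}}$, we can compute the truncated $q$ and all the $\delta_i$ within $c\,\delta$, for a small constant $c$ depending on $\theta$. The test of Algorithm 2 on these values then obeys (R) with $\theta'$. This completes the induction.

**Termination.** After each line search, check $AA^Tv>\mathbf 0$ exactly on the computed rational point. When the exact run reaches accuracy $1/(32V)$, the computed point is within $1/(16V)$ of the minimum, strictly, so the check succeeds. If the polynomial time budget is exhausted without success, the instance is infeasible.
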